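# EMBEDDING $\ell_k$ INTO SUMS OF MAXIMA, FOR $k>2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For constant $k>2$, Andoni's max-stable sketch maps $\ell_k^n$ into $\ell_\infty$ of dimension $O(n^{1-2/k}\log n)$, and approximately preserves the norm of any one vector with constant probability. We ask how many coordinates are needed to preserve *every* vector, when the $\ell_\infty$ norms of several linear sketches are added up. This is the max-stable counterpart of the Johnson–Schechtman embedding into $\ell_1$.

We find the answer, up to polylogarithmic factors, for all constant distortions outside a discrete set. If $g<D^{k/(k-1)}<g+1$ for an integer $g\ge1$, the optimal total dimension for distortion $D$ is
$$n^{1+\frac{k-2}{g(k-1)+1}}.$$
Thus the exponent equals $2-2/k$ for $1<D<2^{1-1/k}$, and then descends towards $1$ in discrete steps. We also find the exponent for $\ell_q$-sums, for all $1\le q<k$. The embedding splits the exponential distribution into $g$ bands. The lower bound holds for arbitrary embeddings.

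***Index Terms*—** metric embeddings, max-stability, sketching, sums of norms, Minkowski sums

## 1. INTRODUCTION

A common way to work with a complicated norm is to embed it into a simpler one. Such embeddings come in two strengths. A *weak* embedding is a random map that is likely to be accurate on any vector fixed in advance. A *true* embedding is a single map that is accurate on all vectors, including those chosen after the map is revealed.

For the $\ell_k$ norm with $1<k\le2$, stable distributions provide both. A few stable measurements estimate the norm of a fixed vector [1]. With $O(n)$ measurements of a similar kind, the sum of their absolute values is within $1+\epsilon$ of $\|x\|_k$ for all $x\in\mathbb R^n$. This is due to Figiel, Lindenstrauss and Milman [2] for $k=2$, and to Johnson and Schechtman [3] for $k<2$.

For $k>2$, no embedding into $\ell_1$ has constant distortion, since $\ell_1$ has cotype 2. Andoni [4] showed that max-stability can replace stability in the weak setting. He obtained a weak embedding into $\ell_\infty$ of dimension $O(n^{1-2/k}\log n)$, which is optimal for linear sketches [5]. It is then natural to ask what true embedding max-stability leads to. As each sketch is read through a maximum, the target is a sum of maxima.

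**Definition 1.1.** *Fix $1\le q<k$. A* $q$-sum embedding *of $\ell_k^n$ with distortion $D$ is a finite list of matrices $A_t\in\mathbb R^{m_t\times n}$, called* blocks*, such that for all $x\in\mathbb R^n$,*
$$\|x\|_k\le\Big(\sum_t\|A_tx\|_\infty^q\Big)^{1/q}\le D\|x\|_k .$$
*Its* dimension *is $N=\sum_t m_t$.*

The basic case is $q=1$, where earlier work yields several upper bounds. Kwapień and Schütt [6] showed that averages of weighted maxima over all permutations generate Orlicz norms. This gives constant distortion with $n!$ blocks of size $n$, and about $n^2$ maps can replace the permutations [7]. Jambulapati, Lee, Liu and Sidford [8] proved that every sum of seminorms on $\mathbb R^n$ can be sparsified to $n(\log n)^{O(1)}$ terms. Applied to copies of the sketch from [4], this leads to dimension $n^{2-2/k}(\log n)^{O(1)}$, which we regard as the known baseline. See also [9] for embeddings of low-dimensional subspaces via exponential variables, and [10] for embeddings of symmetric norms into iterated products. We know of no earlier study of the optimal $N$, and of no superlinear lower bound.

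**Main result.** We show that the baseline has the right exponent until the distortion reaches $2^{1-1/k}$, and we find the right exponent beyond that point.

**Theorem 1.2.** *Let $k>2$ and $D>1$ be constants, with $g<D^{k/(k-1)}<g+1$ for an integer $g$. The least dimension of a $1$-sum embedding of $\ell_k^n$ with distortion $D$ is $n^{1+(k-2)/(g(k-1)+1)}$, up to a factor $(\log n)^{O(1)}$.*

For example, for $k=4$ the exponents are $3/2,\ 9/7,\ 6/5,\ldots$, with jumps at $D=2^{3/4},3^{3/4},\ldots$. Theorem 1.2 is a special case of the next statement, which allows any $q<k$ and lets the distortion grow. Put
$$p=\frac k{k-1},\qquad r=\min\Big\{2,\frac q{q-1}\Big\},\qquad \kappa=\frac{k-p}{k-r},\qquad \gamma_g=\frac{2-p}{g-1+\kappa}.$$
For $1\le q\le2$ we have $r=2$, $\kappa=p$ and $\gamma_g=(k-2)/(g(k-1)+1)$.

**Theorem 1.3.** *Fix $k>2$ and $1\le q<k$. There is a constant $C$ such that the following hold for all large enough $n$ and all integers $1\le g\le\log n$.*

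*(a) There is a $q$-sum embedding of $\ell_k^n$ with distortion at most $(1+\frac1{\log n})\,g^{1/q-1/k}$ and dimension at most $n^{1+\gamma_g}\log^Cn$.*

*(b) Every $q$-sum embedding of $\ell_k^n$ with distortion at most $(1-\frac1{\log n})(g+1)^{1/q-1/k}$ has dimension at least $n^{1+\gamma_g}/\log^Cn$.*

The steps arise as follows. Dense vectors require many blocks, whereas sparse vectors require large blocks. It is therefore cheaper to serve $g$ ranges of sparsity by separate families of blocks. The price is that the ranges are combined in $\ell_q$ rather than in $\ell_k$, which costs a factor $g^{1/q-1/k}$. The lower bound shows that every small embedding must divide its work in this way.

On the technical side, we use the scale-and-hash scheme of [4], which builds on [11, 12]. Claim 2.3 below adapts its analysis. Treating ranges of sparsity separately goes back to [11], and modified max-stable weights appear in [10]. Test vectors at many levels of sparsity have been used for lower bounds on dimension reduction in [13, 14].

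**Notation.** Throughout, $n$ is large, logarithms are natural, and $O(\cdot)$ hides factors depending only on $k$ and $q$. Let $\theta=1-2/k$, so that $\|x\|_2^2\le n^\theta\|x\|_k^2$. We have $p<r\le2$, $\ 1<\kappa\le p$, $\ 1-1/r\le1/q$, and
$$2-p=1-p/k=p\theta=\kappa(1-r/k).\tag{1}$$
Both proofs use the scales
$$R=n^{1/(g-1+\kappa)},\qquad M=R^{2-p}=n^{\gamma_g},\qquad s_0=n,\qquad s_j=R^{g-j}\quad(1\le j\le g).$$
Thus $s_0/s_1=R^\kappa$, and $s_{j-1}/s_j=R$ for $j\ge2$. Finally, set
$$L=\log n,\qquad \epsilon=L^{-4},\qquad c=\frac{k-q}{k(k-1)},\qquad Q=\lceil L\epsilon^{-1/c}\rceil .$$
Each of $(L/Q)^c$, $Q^{-1/k}$ and $Q^{q/k-1}$ is at most $\epsilon$.

## 2. THE EMBEDDING AND ITS ANALYSIS

In this section we describe a random embedding and show that it satisfies Theorem 1.3(a) with probability $1-o(1)$.

### 2.1. Algorithm

We need three more parameters, all polylogarithmic or inverse polylogarithmic:
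$$B=(L^{2q}/\epsilon)^{k/(q(k-q))},\qquad \delta=\frac{\epsilon}{B^qL^2},\qquad \Lambda=Q\delta^{-2k}.$$

For $j=1,\ldots,g$, *band* $j$ is the interval $(a_j,b_j]=(s_j,s_{j-1}]$, except that we extend the two outer ends to $b_1=Qn$ and $a_g=1/Q$. To draw a *weight* for the band $(a,b]$, take a standard exponential variable $u$ and set
$$w=\begin{cases}(u+1/b)^{-1/k}&\text{if }u+1/b<1/a,\\0&\text{otherwise.}\end{cases}$$
The weights of [4] correspond to $a=0$, $b=\infty$.

Band $j$ contributes $T$ independent blocks, each with $m$ rows, where
$$T=\lceil\Lambda s_{j-1}\rceil,\qquad m=\lceil\Lambda nM/s_{j-1}\rceil .$$
Each block has the form $T^{-1/q}PW$. The matrix $W$ is diagonal with independent weights $w_i$. The matrix $P$ hashes into $m$ buckets:
$$(Py)_z=\sum_{i:h(i)=z}\sigma_iy_i,$$
with independent uniform $h(i)\in[m]$ and $\sigma_i\in\{\pm1\}$.

The total dimension is at most $4g\Lambda^2nM=n^{1+\gamma_g}L^{O(1)}$, as required.

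### 2.2. Analysis

There are two parts to the analysis. We first measure the loss from splitting into bands, in expectation and without hashing. We then show that hashing and sampling add almost no error, on all vectors at once.

Let $\mu_j(x)=\mathbb E\|Wx\|_\infty^q$, with $W$ drawn for band $j$. Let $\Gamma=\mathbb E[u^{-q/k}]$, a finite constant that is at least 1.

**Claim 2.1.** *If $\|x\|_k=1$, then $\Gamma-O(\epsilon)\le\sum_j\mu_j(x)\le g^{1-q/k}\,\Gamma$.*

*Proof.* The intervals $I_j=[1/b_j,1/a_j)$ partition $[1/(Qn),Q)$. In band $j$ we have $\Pr[\|Wx\|_\infty>\lambda]=1-e^{-\beta_j}$, where $\beta_j$ is the sum over $i$ of the length of $I_j\cap(0,|x_i|^k/\lambda^k)$. As $\sum_j\beta_j\le\lambda^{-k}$, concavity gives
$$\sum_j(1-e^{-\beta_j})\le g\big(1-e^{-\lambda^{-k}/g}\big)=g\Pr[(gu)^{-1/k}>\lambda].$$
Integrating against $q\lambda^{q-1}d\lambda$ proves the upper bound.

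For the lower bound, give each coordinate $i$ an independent unit-rate Poisson process on $(0,\infty)$. Its weight in band $j$ can be realized as $v^{-1/k}$, where $v$ is the first point in $I_j$, or as $0$ if there is none. Let $u_i$ be the first point of the whole process. Then
$$\max_i\frac{|x_i|^q}{u_i^{q/k}}\le\sum_j\|W^{(j)}x\|_\infty^q+Q^{-q/k}+\sum_i\frac{|x_i|^q}{u_i^{q/k}}\mathbf 1\Big[u_i<\frac1{Qn}\Big].$$
By max-stability, the left side has mean $\Gamma$. The last sum has mean $O(\|x\|_q^q(Qn)^{q/k-1})=O(Q^{q/k-1})=O(\epsilon)$. □

Now fix a band $j$ and drop the index from $a,b,\mu$. Write $F_t(x)=\|P_tW_tx\|_\infty$ for $t\in[T]$.

**Lemma 2.2.** *With probability $1-O(1/n)$, every $x$ with $\|x\|_k\le1$ satisfies*
$$\Big|\frac1T\sum_tF_t(x)^q-\mu(x)\Big|=O(\epsilon).$$

Given the lemma, we take a union bound over the $g\le L$ bands. For every unit vector, the sum of the $q$-th powers of all block norms then lies between $\Gamma-O(g\epsilon)$ and $g^{1-q/k}\Gamma+O(g\epsilon)$. Since $g\epsilon\le L^{-3}$, rescaling proves Theorem 1.3(a).

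The difficulty in the lemma is that $T$ may be far smaller than $n$, so we cannot afford a union bound over a net of the whole sphere. We will use a net only for the large coordinates of $x$.

We start with the moments of the weights. Since $u+1/b$ has density at most 1,
$$\Pr[w>\lambda]\le\lambda^{-k},\qquad \mathbb Ew^k\le\log(b/a)=O(L),\qquad \mathbb Ew^\nu=O\big(Qs_j^{\nu/k-1}\big)\quad(1\le\nu\le2).$$
Also $w^k\le b\le T$. From now on let $\nu=r$ if $j=1$, and $\nu=p$ if $j\ge2$. The values of $T$ and $m$ were chosen so that
$$\frac{n^\theta\,\mathbb Ew^2}m=O(\delta^2),\qquad \frac{n^{\nu/p}\,T^{1-\nu}\,\mathbb Ew^\nu}m=O(\delta^2).\tag{2}$$
Indeed, $Q/\Lambda\le\delta^2$, and the two expressions are at most $O(Q/\Lambda)$ times
$$\frac{(n/s_j)^\theta s_{j-1}}{nM}\qquad\text{and}\qquad\frac{n^{\nu/p-1}s_{j-1}^{2-\nu}s_j^{\nu/k-1}}M,$$
respectively. By (1), the second quantity equals 1 in both cases. The first equals $R^{(\kappa-p)\theta}\le1$ for $j=1$, and $(s_j/n)^{2/k}R^{p/k}\le1$ for $j\ge2$.

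Let $[y]_\lambda$ denote $y$ with every coordinate clipped to $[-\lambda,\lambda]$. We first treat one vector.

**Claim 2.3.** *If $\|x\|_k\le1$, then $\mu(x)=O(1)$ and $|\mathbb E\min\{F_t(x),B\}^q-\mu(x)|=O(\epsilon)$.*

*Proof.* Let $y=Wx$, so $\sum_i\Pr[|y_i|>\lambda]\le\lambda^{-k}$. Hence $\mu(x)=O(1)$, and truncating $\|y\|_\infty$ at $B$ changes its $q$-th moment by $O(B^{q-k})=O(\epsilon)$.

Write $y=[y]_\delta+y'$. Each bucket of $P[y]_\delta$ is a sum of independent symmetric terms bounded by $\delta$, with total variance $O(\delta^2)$ by (2). Bernstein's inequality and a union bound give $\mathbb E\|P[y]_\delta\|_\infty=O(\delta L)$.

Let $y''$ consist of the entries of $y'$ that share a bucket with another nonzero entry of $y'$. Since $m\ge\Lambda$,
$$\mathbb E\|y''\|_1\le\frac1m\sum_i\mathbb E|y'_i|\cdot\sum_{i}\Pr[y'_{i}\ne0]\le\frac{\delta^{1-2k}}m\le\delta .$$
The map $P$ preserves the $\ell_\infty$ norm of $y'-y''$. Therefore
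$$\big|\|Py\|_\infty-\|y\|_\infty\big|\le\|P[y]_\delta\|_\infty+2\|y''\|_1+\delta,$$
which has mean $O(\delta L)$. The claim follows because $\min\{\cdot,B\}^q$ is $qB^{q-1}$-Lipschitz on $[0,\infty)$. □

Next we bound the noise that a vector can create by aligning itself with the random signs. We use two standard tools.

- *Contraction* [15, Theorem 4.12]. If $\psi$ is 1-Lipschitz with $\psi(0)=0$, the $\sigma_\alpha$ are independent signs, and $y$ ranges over a bounded set, then $\mathbb E\sup_y|\sum_\alpha\sigma_\alpha\psi(y_\alpha)|\le2\,\mathbb E\sup_y|\sum_\alpha\sigma_\alpha y_\alpha|$.
- *Talagrand's inequality*, in the form of [16, Theorem 1.1]. Let $Z=\sup_x\sum_\alpha f_{\alpha,x}(U_\alpha)$, with $U_\alpha$ independent and $x$ in a countable set. Suppose all summands are centered and at most $\beta$ in absolute value, and each sum has variance at most $v$. Then $Z\le O(\mathbb EZ+\sqrt{vH}+\beta H)$ with probability at least $1-e^{-H}$.

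**Claim 2.4.** *Fix $l\in[T]$ and $\lambda>0$. With probability at least $1-n^{-3}$, for all $\|x\|_k\le1$, the $l$-th largest of the numbers $\|P_t[W_tx]_\lambda\|_\infty$ is $O\big(L\delta(T/l)^{1/q}+L\lambda\big)$.*

*Proof.* Fix a set $J$ of $l$ blocks, and for each $t\in J$ a bucket $z_t$ and a sign $e_t$. There are at most $(2Tm)^l$ such choices. Put $\xi_{ti}=e_t\sigma_{ti}\mathbf 1[h_t(i)=z_t]$ and
$$Z=\sup_{\|x\|_k\le1}\ \frac1l\sum_{t\in J}\sum_i\xi_{ti}\,[w_{ti}x_i]_\lambda .$$
By continuity, the supremum may be taken over a countable set. The $l$-th largest number in the claim is at most the maximum of $Z$ over all choices.

Conditioning on the weights and the hash functions, contraction gives $\mathbb EZ\le2\mathbb E\|\varphi\|_p$, where $\varphi_i=\frac1l\sum_{t\in J}\xi_{ti}w_{ti}$. The terms of $\varphi_i$ are independent and symmetric, and $\nu\le2$. Hence $\mathbb E|\varphi_i|^\nu\le l^{1-\nu}\mathbb Ew^\nu/m$. Using $p\le\nu\le r$ and (2), we get
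$$\mathbb E\|\varphi\|_p\le n^{1/p}\big(\mathbb E|\varphi_1|^\nu\big)^{1/\nu}=O\big(\delta(T/l)^{1-1/\nu}\big)=O\big(\delta(T/l)^{1/q}\big).$$

The summands in $Z$ are bounded by $\lambda/l$. For each $x$, their total variance is $O(\delta^2/l)$, again by (2). Apply Talagrand's inequality with $H=l\log(2Tm)+3L=O(lL)$, and take a union bound over the choices. □

*Proof of Lemma 2.2.* The variables $w_{ti}^k/T$ lie in $[0,1]$, and their sum over $t$ has mean $O(L)$. By the Chernoff bound, there is a constant $C_0$ such that, with probability $1-1/n$, we have $\sum_tw_{ti}^k<C_0LT$ for every $i$. Put $\lambda_l=(C_0LT/l)^{1/k}$. As $T\le n^2$, we may also assume the conclusion of Claim 2.4 for every $l$, with both $\lambda=\delta$ and $\lambda=\lambda_l$.

*A few blocks cannot dominate.* Let $\|x\|_k\le1$. Then $\sum_t\|W_tx\|_\infty^k<C_0LT$, so clipping at $\lambda_l$ affects fewer than $l$ blocks. Hence the $(2l-1)$-th largest $F_t(x)$ is $O(L\delta(T/l)^{1/q}+L^2(T/l)^{1/k})$. Summing over ranks, any set $J$ of $O(B^{-q}T)$ blocks satisfies
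$$\frac1T\sum_{t\in J}F_t(x)^q=O\big(L^{q+1}\delta^q+L^{2q}B^{-q(1-q/k)}\big)=O(\epsilon).\tag{3}$$

*Large coordinates.* Let $\mathcal N$ be the set of vectors in the unit ball whose coordinates are multiples of $\Delta=\delta b^{-1/k}$. Each is $\Delta$ times an integer vector of $\ell_1$ norm at most $\Delta^{-k}=b\delta^{-k}\le T\delta^2$. Thus $|\mathcal N|\le(2n+1)^{T\delta^2}$.

For fixed $x$, Hoeffding's inequality shows that $\frac1T\sum_t\min\{F_t(x),B\}^q$ is within $\epsilon$ of its mean, except with probability $2\exp(-2T\delta^2L^4)$. Since $T\delta^2\ge1$, this holds on all of $\mathcal N$ with probability $1-O(1/n)$. By Claim 2.3, the average is then $\mu(x)\pm O(\epsilon)=O(1)$. In particular, only $O(B^{-q}T)$ blocks have $F_t(x)>B$, and (3) lets us remove the truncation. This proves the lemma on $\mathcal N$.

*Small coordinates.* Round any $x$ in the unit ball towards zero, writing $x=\bar x+x'$ with $\bar x\in\mathcal N$, $\|x'\|_k\le1$ and $\|x'\|_\infty\le\Delta$. Then $\|W_tx'\|_\infty\le\delta$ always, so $\mu(x')^{1/q}\le\delta$. Claim 2.4 with $\lambda=\delta$ gives
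$$\Big(\frac1T\sum_tF_t(x')^q\Big)^{1/q}=O(L\delta)\Big(\sum_{l\le T}\frac1l\Big)^{1/q}=O(\epsilon).$$
Both $\mu^{1/q}$ and $(\frac1T\sum_tF_t^q)^{1/q}$ are seminorms, of size $O(1)$ at $\bar x$. So their $q$-th powers change by $O(\epsilon)$ between $\bar x$ and $x$. □

## 3. THE LOWER BOUND

We now prove Theorem 1.3(b). Take any $q$-sum embedding with distortion $D$, and write $F_t(x)=\|A_tx\|_\infty$. We rescale it so that
$$D^{-q}\|x\|_k^q\le\sum_tF_t(x)^q\le\|x\|_k^q .$$
Since $\gamma_g<1$, we may assume $N\le n^2$.

For $1\le s\le n$, let $X_s$ have independent coordinates, equal to each of $\pm s^{-1/k}$ with probability $s/(2n)$ and to zero otherwise. The *contribution* of block $t$ at sparsity $s$ is $c_t(s)=\mathbb EF_t(X_s)^q$.

The variable $\|X_s\|_k^k$ has mean 1 and variance at most $1/s$. Jensen's inequality and the bound $z^{q/k}\ge1-|z-1|$ give
$$D^{-q}(1-s^{-1/2})\le\sum_tc_t(s)\le1.\tag{4}$$

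Our plan is to show that distant sparsities receive their contributions from essentially different blocks.

### 3.1. Constraints on the blocks

First, sparsity $S$ cannot be served by far fewer than $S$ blocks.

**Claim 3.1.** *If $|J|\le l$, then $\sum_{t\in J}c_t(S)=O\big((lL/S)^c\big)$.*

*Proof.* Let $G(x)=(\sum_{t\in J}F_t(x)^q)^{1/q}$. Choose one row from each block of $J$, and combine these rows with coefficients from a $\frac12$-net of the dual unit ball of $\ell_q^{J}$. This produces at most $(5N)^l$ vectors $\varphi$, with $G(x)\le2\max_\varphi\langle\varphi,x\rangle$. Each satisfies $\langle\varphi,x\rangle\le\|x\|_k$ for all $x$, so $\|\varphi\|_p\le1$.

Since $\cosh z\le e^{|z|^p}$, we have $\mathbb Ee^{\lambda\langle\varphi,X_S\rangle}\le\exp(\lambda^pS^{-p/k})$ for $\lambda>0$. Take $h=l\log(5N)$ and $\lambda=h^{1/p}S^{1/k}$. Then
$$\mathbb EG(X_S)\le2\,\frac{h+\lambda^pS^{-p/k}}\lambda=4(h/S)^{1/k}.$$
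Finally, $\mathbb EG(X_S)^k\le1$, so Hölder's inequality gives $\mathbb EG(X_S)^q\le(\mathbb EG(X_S))^{(k-q)/(k-1)}$. □

Fix a sparsity $s$ and put $f_t=\mathbb EF_t(X_s)$. The next claim lets us work with these first moments. It is needed only for $q>1$.

**Claim 3.2.** *If $Qs\le n$, then $c_t(s)\le(2Qf_t)^q+z_t$, where $z_t\ge0$ and $\sum_tz_t=O(\epsilon)$.*

*Proof.* Let $z_t=\mathbb E[F_t(X_s)^q;\,F_t(X_s)>2Qf_t]$, and let $Y$ be a sum of $Q$ independent copies of $X_s$. For each copy, $F_t$ exceeds $2Qf_t$ with probability at most $1/(2Q)$.

Consider the $Q$ disjoint events on which exactly one specified copy exceeds this threshold. On each event the other copies remain symmetric. Jensen's inequality therefore gives $\mathbb EF_t(Y)^q\ge Qz_t/2$.

A binomial variable with mean $Qs/n\le1$ has $k$-th moment $O(Qs/n)$, so $\mathbb E\|Y\|_k^k=O(Q)$. Hence $\sum_tz_t\le\frac2Q\mathbb E\|Y\|_k^q=O(Q^{q/k-1})$. □

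We also need a special case of the inequalities in [17], which we prove for completeness.

**Claim 3.3.** *Let $Y_t$ be independent and symmetric, with $\mathbb E|\sum_tY_t|^p\le\tau^p$. Then*
$$\sum_t\mathbb E[Y_t^2;\,|Y_t|\le8\tau]=O(\tau^2),\qquad\sum_t\mathbb E[|Y_t|^p;\,|Y_t|>8\tau]=O(\tau^p).$$

*Proof.* Khintchine's inequality gives $\mathbb E(\sum_tY_t^2)^{p/2}\le3\tau^p$. Thus $\sum_tY_t^2\le64\tau^2$ with probability at least $1/2$. For $U_t=\min\{1,Y_t^2/(64\tau^2)\}$, we obtain
$$\frac1{2e}\le\mathbb Ee^{-\sum_tU_t}\le e^{-\sum_t\mathbb EU_t/2},$$
which proves the first bound. For the second, consider the disjoint events on which only $|Y_t|$ exceeds $8\tau$. They give $3\tau^p\ge\frac12\sum_t\mathbb E[|Y_t|^p;\,|Y_t|>8\tau]$. □

The main step says that many rows are needed to spread the contribution at sparsity $s$ over far more than $s$ blocks.

**Lemma 3.4.** *Let $l,H\ge1$, $\ 0<\rho\le1$ and $\omega=1-1/q$. For $d_t=\min\{f_t,l^{-1/q}\}$, we have*
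$$\sum_td_t^q=O\Big(H^{-1/k}+H\sqrt{L\Phi N/n}\Big),\qquad\text{where}\quad \Phi=(s/n)^\theta\rho^{2\omega-1}+(s/l)^{2-p}\rho^{p\omega-1}.$$

*Proof.* By (4), $\sum_td_t^q\le1$. Let $\lambda_t=d_t^{q-1}$, with $\lambda_t=1$ when $q=1$. Hölder's inequality gives, for every set $J$ and every $x$,
$$\sum_{t\in J}\lambda_tF_t(x)\le\Big(\sum_{t\in J}d_t^q\Big)^\omega\|x\|_k.\tag{5}$$

We test this against a random functional. Put each block in $J$ independently with probability $\rho$. From each $t\in J$ take a uniformly random row of $\lambda_tA_t$, with a random sign, and let $\varphi$ be the sum of these rows. By (5), $\|\varphi\|_p\le(\sum_{t\in J}d_t^q)^\omega$. Since $p\omega<1$, it follows that $\mathbb E\|\varphi\|_p^p\le\rho^{p\omega}$.

Set $\tau^p=H\rho^{p\omega}/n$, and call coordinate $i$ *good* if $\mathbb E|\varphi_i|^p\le\tau^p$. At most $n/H$ coordinates are bad. For good $i$, let $\alpha_{ti}$ be the largest absolute entry in column $i$ of $\lambda_tA_t$. For bad $i$, let $\alpha_{ti}=0$. Split the vector $\alpha_t$ as $v_t+v'_t$, where $v_t$ holds the entries that are at most $8\tau$.

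For good $i$, the term of $\varphi_i$ coming from block $t$ has absolute value $\alpha_{ti}$ with probability at least $\rho/m_t$. Applying Claim 3.3 and summing over good $i$, we get
$$\sum_t\frac{\|v_t\|_2^2}{m_t}=O\big(H^2n^{-\theta}\rho^{2\omega-1}\big),\qquad\sum_t\frac{\|v'_t\|_p^p}{m_t}=O\big(H\rho^{p\omega-1}\big).\tag{6}$$

Now split $X_s=X'+X''$ into its good and bad coordinates. By (5),
$$\sum_t\lambda_t\,\mathbb EF_t(X'')\le\mathbb E\|X''\|_k\le H^{-1/k}.$$
For $X'$, condition on the support and use the subgaussian bound for a maximum of $2m_t$ signed sums. This gives
$$\lambda_t\,\mathbb EF_t(X')\le\sqrt{2\log(2N)}\;\mathbb E\Big(\sum_i\alpha_{ti}^2(X'_i)^2\Big)^{1/2}\le\beta_t+\beta'_t,$$
where, using $\|\cdot\|_2\le\|\cdot\|_p$ for the second part,
$$\beta_t=3\sqrt L\,s^{-1/k}(s/n)^{1/2}\|v_t\|_2,\qquad\beta'_t=3\sqrt L\,s^{-1/k}(s/n)^{1/p}\|v'_t\|_p .$$
We have $d_t^q\le\min\{\lambda_tf_t,1/l\}$, and $\min\{\beta'_t,1/l\}\le(\beta'_t)^{p/2}l^{p/2-1}$. Therefore
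$$\sum_td_t^q\le H^{-1/k}+\sum_t\beta_t+l^{p/2-1}\sum_t(\beta'_t)^{p/2}.$$
By Cauchy–Schwarz and $\sum_tm_t=N$,
$$\sum_t\|v_t\|_2\le\Big(N\sum_t\frac{\|v_t\|_2^2}{m_t}\Big)^{1/2},\qquad\sum_t\|v'_t\|_p^{p/2}\le\Big(N\sum_t\frac{\|v'_t\|_p^p}{m_t}\Big)^{1/2}.$$
Substituting (6), and using $1-p/k=2-p$, yields the two terms of $\Phi$. □

### 3.2. Combining the scales

Take the polylogarithmic parameters $H=(Q^q/\epsilon)^k$ and $\Lambda'=L(HQ^{q+1}/\epsilon)^2$. Suppose that
$$N\le nM/\Lambda' .$$
We will show that $D>(1-1/L)(g+1)^{1/q-1/k}$.

The embedding is injective, so $N\ge n$. Hence $R\ge M\ge\Lambda'\ge Q^2$. We test the $g+1$ sparsities $S_0=n$ and $S_j=Qs_j$ for $1\le j\le g$. They satisfy $S_j\ge Q$ and $S_{j-1}/S_j\ge Q$.

**Lemma 3.5.** *For $0\le i<j\le g$, we have $\sum_t\min\{c_t(S_i),c_t(S_j)\}=O(\epsilon)$.*

*Proof.* Let $S=S_i$, $s=S_j$ and $l=\lceil S/Q\rceil$. The $l$ blocks with the largest $c_t(S)$ (or all blocks, if there are fewer) contribute $O(\epsilon)$, by Claim 3.1. Every other block has $c_t(S)\le1/l$, by (4). By Claim 3.2, those blocks contribute at most $(2Q)^q\sum_td_t^q+O(\epsilon)$.

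We now choose $\rho$ in Lemma 3.4 so that $\Phi\le2Q^2/M$. Note that $s/n=Qs_j/n$ and $s/l\le Q^2s_j/s_{j-1}$.

- If $j\ge2$ or $q\le2$, then $n/s_j\ge R^p$ and $s_{j-1}/s_j\ge R$. By (1), $\rho=1$ works.
- If $j=1$ and $q>2$, then $\omega=1/r$. Take $\rho=(s_1/n)^{r/k}$. By (1), each term of $\Phi$ is at most $Q^2(s_1/n)^{1-r/k}=Q^2/M$.

In both cases, $\sum_td_t^q=O(H^{-1/k}+HQ\sqrt{L/\Lambda'})=O(\epsilon/Q^q)$. □

To finish, consider a vector that has all these sparsities at once: $X=\sum_{j=0}^gX_{S_j}$, with independent summands. The magnitudes $S_j^{-1/k}$ grow by a factor of at least $Q^{1/k}\ge1/\epsilon$ at each step. So in each coordinate, the sum is at most $1/(1-\epsilon)$ times its largest term in absolute value. Thus $\mathbb E\|X\|_k^k\le(g+1)/(1-\epsilon)^k$.

On the other hand, the summands have mean zero, so Jensen's inequality gives
$$\mathbb EF_t(X)^q\ge\max_jc_t(S_j)\ge\sum_jc_t(S_j)-\sum_{i<j}\min\{c_t(S_i),c_t(S_j)\}.$$
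Summing over $t$, and applying (4) and Lemma 3.5, we obtain
$$\frac{(g+1)^{q/k}}{(1-\epsilon)^q}\ \ge\ (g+1)(1-\epsilon)D^{-q}-O(g^2\epsilon).$$
Since $g^2\epsilon\le L^{-2}$, this gives $D\ge(1-O(L^{-2}))(g+1)^{1/q-1/k}$. Theorem 1.3(b) follows, and with it Theorem 1.2.

## 4. FURTHER CONSEQUENCES

We record three consequences of Theorem 1.3.

**Near-linear dimension.** For each large enough constant $C'$, the best distortion in dimension $n\log^{C'}n$ is
$$\Theta\big((\log n/\log\log n)^{1/q-1/k}\big),$$
with constants depending on $k,q,C'$. Indeed, $(2-p)/(g+1)\le\gamma_g\le1/g$. Apply part (a) with $g=\lceil\log n/\log\log n\rceil$, and part (b) with $g$ a small constant multiple of this.

**Minkowski sums.** The function $\sum_t\|A_tx\|_\infty$ is the support function of $\sum_tK_t$, where $K_t$ is the convex hull of the rows of $A_t$ and their negatives. So Theorem 1.2 has a geometric form. Fix $1<p<2$ and $D$ with $g<D^p<g+1$ for an integer $g\ge1$, and let $B_p^n$ be the unit ball of $\ell_p^n$. Consider origin-symmetric polytopes $K_t$ with
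$$B_p^n\subseteq\sum_tK_t\subseteq D\,B_p^n .$$
Their least total number of vertices is $n^{(g+1)/(g+p-1)}$, up to polylogarithmic factors.

**Nonlinear maps.** The lower bound also holds for nonlinear bi-Lipschitz embeddings of $\ell_k^n$ into an $\ell_q$-sum of $\ell_\infty$ spaces of total dimension $N$. By Rademacher's theorem, such a map is differentiable at some point. Its derivative there is a linear embedding with no larger distortion.

## 5. DISCUSSION

For $1<k\le2$, repeating one kind of measurement gives a true embedding of optimal dimension, up to a constant factor. For $k>2$ and $q=1$, our construction with $g=1$ is essentially a repetition of the sketch from [4]. To improve on its exponent, blocks of different sizes are necessary.

To see this, suppose there are $T$ blocks with $m$ rows each, $Tm\le n^2$, and the distortion is constant. Claim 3.1 with $S=n$ gives $T=\Omega(n/\log n)$. For a random sign vector $\sigma$, Khintchine's inequality applied to the longest row gives
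$$\mathbb E\|A_t\sigma\|_\infty\ge\frac{\|A_t\|_F}{\sqrt{3m}}\ge\frac{\sum_i\|A_te_i\|_\infty}{\sqrt{3mn}},$$
where $e_i$ are the standard basis vectors. Summing over $t$ shows $m=\Omega(n^{1-2/k})$. So equal blocks need dimension $\Omega(n^{2-2/k}/\log n)$ at every constant distortion.

Our results leave open the exponent exactly at the jumps $D=g^{1/q-1/k}$, $g\ge2$, and the right powers of $\log n$. It would also be interesting to match these bounds with an explicit construction.
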